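# Prescribed and infinite minimal control times for the non-barotropic linearized compressible Navier–Stokes system with one Dirichlet boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat-conducting compressible Navier–Stokes system in $(0,L)$, linearized around a constant state with velocity $\bar u>0$, with distinct viscous and thermal diffusion coefficients $\lambda_0,\kappa_0$. One of the five Dirichlet data is a control and the others vanish. For each choice of the control, null controllability in $(L^2(0,L))^3$ fails for $T\le L/\bar u$. It holds for all $T>L/\bar u$ provided $L$ avoids a set of Hausdorff dimension zero. Our main examples show that exceptional lengths cannot be dispensed with. Let the control act in density, and let $\omega=\sqrt{\kappa_0/\lambda_0}$ be irrational and greater than $1$. Then, for Baire-generic $L$, the system is approximately controllable for $T>L/\bar u$ but null controllable at no time. Moreover, for each $K>1$ the minimal time equals $KL/\bar u$ on a dense set of lengths. A control in the inflow velocity behaves in the same way for almost every $\omega$. For a control in temperature or in the outflow velocity, and for a control in density with any other $\omega\neq1$, at most countably many lengths are exceptional.

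## 1. Introduction and main results

### 1.1. The system under Dirichlet boundary conditions

Let $\bar\rho,\bar u,\bar\theta,R,c_v,\lambda_0,\kappa_0$ be positive constants. In $(0,T)\times(0,L)$ we study
$$
\begin{cases}
\rho_t+\bar u\rho_x+\bar\rho u_x=0,\\
u_t-\lambda_0u_{xx}+\frac{R\bar\theta}{\bar\rho}\rho_x+\bar uu_x+R\theta_x=0,\\
\theta_t-\kappa_0\theta_{xx}+\frac{R\bar\theta}{c_v}u_x+\bar u\theta_x=0,
\end{cases}\tag{1.1}
$$
with state $U=(\rho,u,\theta)$ and initial state $U_0\in H:=(L^2(0,L))^3$. The fluid enters at $x=0$, so five boundary values must be prescribed:
$$
\rho(t,0),\qquad u(t,0),\qquad \theta(t,0),\qquad u(t,L),\qquad \theta(t,L).\tag{1.2}
$$
One of them is a control $f\in L^2(0,T)$ and the other four are zero. We call the first three *inflow controls* and the last two *outflow controls*. Throughout the article we assume
$$
\omega:=\sqrt{\kappa_0/\lambda_0}\neq1 .
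$$

**Definition 1.1.** The system is *null controllable* at time $T$ if every $U_0\in H$ can be steered to $U(T)=0$. It is *approximately controllable* at time $T$ if, from every $U_0\in H$, a dense subset of $H$ can be reached at time $T$. We write $T_0(L)\in[0,\infty]$ for the infimum of the times of null controllability.

Kumbhakar [12, Theorem 1.7] proved that (1.1) is null controllable in large time, in suitable mean-zero spaces, when the control enters through periodic boundary conditions. The theorem assumes that $\omega$ is a Diophantine irrational and that the eigenvalues are geometrically simple. The question for a single Dirichlet control in density, velocity or temperature is posed as an open problem in [12, Section 4.4]. We determine how far the periodic theorem carries over.

### 1.2. Main results

We fix the coefficients and let $L$ vary.

**Theorem 1.2 (Minimal time).** *Let $\lambda_0\ne\kappa_0$ and choose any one of the controls (1.2). There is an at most countable set $\mathcal N\subset(0,\infty)$ with the following properties.*

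1. *For every $L$, the system is not null controllable at any time $T\le L/\bar u$.*
2. *If $L\in\mathcal N$, it is neither null nor approximately controllable at any time.*
3. *If $L\notin\mathcal N$, all eigenvalues are geometrically simple, the system is approximately controllable at every $T>L/\bar u$, and*
$$T_0(L)=\max\{L,\tau(L)\}/\bar u,$$
*where $\tau(L)\in[0,\infty]$ is defined by (2.12).*
4. *We have $\tau(L)=0$ outside a set of Hausdorff dimension zero. For the controls $\theta(t,0)$, $u(t,L)$ and $\theta(t,L)$, we have $\tau(L)=0$ for all $L$.*

**Definition 1.3.** A control is *regular* if $T_0(L)=L/\bar u$ for all but countably many $L$. It is *resonant* if all of the following hold.

- (a) The set $\mathcal N$ is dense in $(0,\infty)$.
- (b) For $L$ in a residual subset of $(0,\infty)$, the system is approximately controllable at every $T>L/\bar u$, but $T_0(L)=\infty$.
- (c) For each $K\in(1,\infty)$, every open interval contains uncountably many $L$ with $T_0(L)=KL/\bar u$.

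By Theorem 1.2, the last three controls in (1.2) are regular. The first two need not be.

**Theorem 1.4 (Control in density).** *Let $\lambda_0\ne\kappa_0$. The control $\rho(t,0)$ is resonant if $\omega>1$ and $\omega\notin\mathbb Q$. In all other cases it is regular.*

**Theorem 1.5 (Control in the inflow velocity).** *Let $\lambda_0\ne\kappa_0$.*

1. *Suppose that $\omega$ is irrational, and that its partial quotients of even index and those of odd index are both unbounded. Then the control $u(t,0)$ is resonant. This applies to almost every $\omega$, and to $\omega=e$.*
2. *If $\kappa_0/\lambda_0\in\mathbb Q$, the control $u(t,0)$ is regular.*

**Remark 1.6.** Take $\kappa_0=2\lambda_0$, a control in density, and $L$ as in (b). Then $\omega=\sqrt2$ is Diophantine and all eigenvalues are geometrically simple, yet null controllability fails at every time. Rescaling to the interval $(0,2\pi)$ does not change $\omega$. So the Dirichlet analogue of [12, Theorem 1.7] is false, although by Theorem 1.2 large-time null controllability holds for almost every length.

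The resonant case includes the usual model of a monatomic gas (zero bulk viscosity, Prandtl number $2/3$, adiabatic exponent $5/3$), for which $\omega^2=15/8$.

### 1.3. Earlier work and method

For barotropic fluids, Ervedoza, Glass, Guerrero and Puel [8] obtained local exact controllability with two boundary controls. Linearized problems with periodic conditions and interior controls are treated in [6], and general parabolic-transport systems on the torus in [3, 11]. Apart from [12], the closest work is that of Bhandari, Chowdhury, Dutta and Kumbhakar [4]. They proved large-time null controllability of a barotropic system by the inflow density, passing through an auxiliary problem with periodic density. For (1.1) with Dirichlet conditions, Maity [15] proved lack of null controllability in small time. We know of no earlier large-time result for (1.1) with a single Dirichlet control.

Minimal times caused by small observations of eigenfunctions go back to Dolecki [7]. For two coupled heat equations, the ratio of the diffusion coefficients matters because two branches of eigenvalues can meet or condense [1, 10, 14]. Our examples are of Dolecki's type. Away from a thin layer at $x=L$, the velocity of the $n$-th thermal eigenfunction is, to leading order, proportional to
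$$
e^{\bar ux/(2\lambda_0)}\cos(n\pi\omega x/L)-e^{\bar ux/(2\kappa_0)}\cos(n\pi x/L).
$$
The layer restores the condition $u(L)=0$, and the observation associated with the density control measures its amplitude. When $\kappa_0>\lambda_0$, the two terms can cancel at $x=L$.

We work directly with the Dirichlet operator and use no Riesz basis. The controls come from the moment method of Fattorini and Russell [9], with a translated Gevrey multiplier as in Tenenbaum and Tucsnak [17]. Completeness of the generalized eigenfunctions follows from resolvent bounds on rays, in the spirit of Renardy [16]. Countability of $\mathcal N$ is deduced from Ax's theorem [2]. This is a functional counterpart of the use of Schanuel's conjecture to exclude common zeros of exponential polynomials, as in [5].

**Notations.** We write $x_-=\max\{-x,0\}$, and $\dagger$ for the transpose. The dot product is bilinear. The symbol $[1]$ stands for any function of $k$ that is holomorphic at infinity with value $1$ there. The constants $c,C>0$ may depend on the coefficients and on $L$. Since the coefficients are real, we may use complex states and controls.

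The article is organized as follows.

- Section 2 describes the spectrum and the observation terms.
- Section 3 proves Theorems 1.2, 1.4 and 1.5.
- Section 4 contains comments and open questions.
- Appendix A proves completeness of the generalized eigenfunctions.

## 2. Spectral analysis and observation estimates

### 2.1. Functional setting

Multiply $\rho$ by $\sqrt{R\bar\theta}/\bar\rho$ and $\theta$ by $\sqrt{c_v/\bar\theta}$, and take $\bar ut$ as the new time. The transport time becomes $L$, and (1.1) becomes
$$
U_t=AU:=DU_{xx}-MU_x,\qquad D=\operatorname{diag}(0,\lambda,\kappa),\qquad M=\begin{pmatrix}1&a&0\\a&1&b\\0&b&1\end{pmatrix},
$$
where $(\lambda,\kappa,a,b)=\bar u^{-1}\big(\lambda_0,\kappa_0,\sqrt{R\bar\theta},R\sqrt{\bar\theta/c_v}\big)$. We keep these units in all proofs, and set
$$
\alpha=\lambda^{-1/2},\qquad\beta=\kappa^{-1/2},\qquad d=\frac b{\kappa-\lambda},\qquad\text{so that }\ \omega=\frac\alpha\beta .
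$$
The domain of $A$ is
$$
\mathcal D(A)=\{U\in H^1\times H^2\times H^2:\ U(0)=0,\ u(L)=\theta(L)=0\}.
$$

In place of the adjoint operator we use the reflected bilinear form
$$\langle U,V\rangle=\int_0^LU(x)\cdot V(L-x)\,dx .$$
For $U\in H^1\times H^2\times H^2$ and $V\in\mathcal D(A)$, integration by parts gives
$$
\langle AU,V\rangle-\langle U,AV\rangle=U(0)\cdot F(V)+U(L)\cdot DV'(0),\qquad F(V):=(MV-DV')(L).\tag{2.1}
$$
Thus $A$ is symmetric for this form, and generalized eigenspaces of distinct eigenvalues are orthogonal for it. The observation operators of the controls (1.2) are, in the same order,
$$
\mathcal BV=F_1(V),\quad F_2(V),\quad F_3(V),\quad \lambda V_2'(0),\quad \kappa V_3'(0).
$$

### 2.2. Well-posedness of the system

Let $Q(s,\mu)=sI+\mu M-\mu^2D$. With $z=s+\mu$,
$$
P:=\det Q=z(z-\lambda\mu^2)(z-\kappa\mu^2)-b^2\mu^2z-a^2\mu^2(z-\kappa\mu^2).\tag{2.2}
$$
This polynomial has degree five in $\mu$. Integrating around all its roots, define the entire functions
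$$
G(s,x)=-\frac1{2\pi i}\oint e^{\mu x}Q(s,\mu)^{-1}d\mu,\qquad \Delta(s)=\Delta(s,L)=\det\big(G_{ij}(s,L)\big)_{i,j=2,3}.
$$
By the Laplace transform in $x$, the solution of the differential equation $(s-A)U=V$ with $U(0)=0$ and $DU'(0)=\gamma=(0,\gamma_2,\gamma_3)^\dagger$ is
$$
U(x)=G(s,x)\gamma-\int_0^xG(s,x-y)V(y)\,dy.\tag{2.3}
$$
Hence $s$ is an eigenvalue if $\Delta(s)=0$, and otherwise $(s-A)^{-1}$ exists and is compact. At a simple zero of $\Delta$, the resolvent has a simple pole and the generalized eigenspace is one-dimensional.

For $U\in\mathcal D(A)$,
$$
\operatorname{Re}\int_0^LAU\cdot\overline U\,dx=-\lambda\|u'\|^2-\kappa\|\theta'\|^2-\tfrac12|\rho(L)|^2 .
$$
So $A$ generates a contraction semigroup on $H$, and $\mathcal B$ is bounded for the graph norm. In view of (2.1), the solution by transposition of the controlled system is the function $U\in C([0,T];\mathcal D(A)')$ given by
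$$
\langle U(t),V\rangle=\langle U_0,e^{tA}V\rangle+\int_0^tf(t')\,\mathcal Be^{(t-t')A}V\,dt',\qquad V\in\mathcal D(A).
$$
Put $\hat f(s)=\int_0^Te^{-st}f(t)\,dt$. If $A\Phi=\nu\Phi$, then
$$
e^{-\nu T}\langle U(T),\Phi\rangle=\langle U_0,\Phi\rangle+\hat f(\nu)\,\mathcal B\Phi.\tag{2.4}
$$

### 2.3. Spectral analysis of $A$

Let $s\ne0$, let $\mu_j$ be a root of $P$, and put $z_j=s+\mu_j$. The kernel of $Q(s,\mu_j)$ is spanned by
$$
v_j=(\varrho_j,1,\vartheta_j)^\dagger,\qquad \varrho_j=-\frac{a\mu_j}{z_j},\qquad\vartheta_j=-\frac{b\mu_j}{z_j-\kappa\mu_j^2}.
$$
When the roots are simple, the symmetry of $Q$ gives
$$
G(s,x)=\sum_jr_je^{\mu_jx}v_jv_j^\dagger,\qquad \frac1{r_j}=2\mu_j(\lambda+\kappa\vartheta_j^2)-(1+\varrho_j^2+\vartheta_j^2+2a\varrho_j+2b\vartheta_j).\tag{2.5}
$$

**Lemma 2.1.** *Let $s=k^2$ with $|k|$ large. The roots can be indexed by $j\in\{0,\pm1,\pm2\}$ so that they are meromorphic at $k=\infty$ and $\mu_{-j}(k)=\mu_j(-k)$. There are real constants $\sigma_1,\sigma_2$ such that:*

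| $j$ | $\mu_j+O(k^{-2})$ | $\varrho_j$ | $\vartheta_j$ | $r_j$ |
|---|---|---|---|---|
| $0$ | $-k^2-a^2\alpha^2$ | $-\frac{k^2}{a\alpha^2}[1]$ | $-\frac{b\beta^2}{k^2}[1]$ | $-\frac{a^2\alpha^4}{k^4}[1]$ |
| $1$ | $\alpha(k+\frac{\sigma_1}k)+\frac{\alpha^2}2$ | $-\frac{a\alpha}k[1]$ | $\frac d{\alpha k}[1]$ | $\frac\alpha{2k}[1]$ |
| $2$ | $\beta(k+\frac{\sigma_2}k)+\frac{\beta^2}2$ | $-\frac{a\beta}k[1]$ | $-\frac{\beta k}d[1]$ | $\frac{d^2}{2\beta k^3}[1]$ |

*Moreover, the following identities hold up to factors $1+O(k^{-2})$:*
$$
z_1=\lambda\mu_1^2,\quad z_2=\kappa\mu_2^2,\quad\vartheta_1=\lambda d\,\frac{\mu_1}{z_1},\quad\vartheta_2=-\frac{\mu_2}d,\quad r_1=\frac\alpha{2k},\quad r_2\vartheta_2^2=\frac\beta{2k}.\tag{2.6}
$$

*Proof.* With $\mu=ky$, the equation $P=0$ reads
$$(1+y/k)(1+y/k-\lambda y^2)(1+y/k-\kappa y^2)=O(k^{-2}).$$
At $1/k=0$ it has the simple roots $\pm\alpha,\pm\beta$. The implicit function theorem gives $\mu_{\pm1},\mu_{\pm2}$ and the first two identities in (2.6). With $\mu=z-s$ and $z$ bounded, we have $s^{-4}P=\kappa(\lambda z+a^2)+O(1/s)$, which gives $\mu_0$.

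The expression for $\vartheta_2$ comes from the second row of $Qv_2=0$. The remaining expressions follow by substitution in the formulas for $\varrho_j,\vartheta_j,r_j$. For the last two identities in (2.6), use $2\lambda\mu_1-1=2k/\alpha+O(1/k)$ and $2\kappa\mu_2-1=2k/\beta+O(1/k)$. ∎

Put $E_j=e^{\mu_jL}$ and $\eta=d^2/(\alpha\beta)$. By (2.5) and the Cauchy–Binet formula,
$$
\Delta=\sum_{i<j}r_ir_j(\vartheta_i-\vartheta_j)^2E_iE_j=\Delta_p+\frac{\beta r_0}{2k}E_0\,h.\tag{2.7}
$$
Here $\Delta_p$ collects the terms with $i,j\ne0$, and
$$
h=[1]E_2-[1]E_{-2}+\eta k^{-2}\big([1]E_1-[1]E_{-1}\big).
$$
All coefficients in $\Delta_p$ are $O(k^{-2})$, and that of $E_1E_2$ is $\frac{\alpha\beta}{4k^2}[1]$.

We take $k=\sqrt s$ with $\operatorname{Re}k\ge0$, except when continuing a formula across the imaginary $k$-axis, and set
$$w(s)=(1+|s|)^{-1}e^{(\alpha+\beta)L\operatorname{Re}\sqrt s}.$$

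**Lemma 2.2.** *The following statements hold.*

1. *On $\mathbb C$, $|\Delta(s)|\le Cw(s)e^{L(\operatorname{Re}s)_-}$. For large $|s|$, we have $|\Delta(s)|\ge cw(s)$ on the imaginary axis, and $|\Delta(s)|\ge e^{L(\operatorname{Re}s)_-+c|k|}$ on the rays $\arg s=0,\pm3\pi/4$.*
2. *The large zeros $\nu$ with $|\arg\nu|<3\pi/4$, called* hyperbolic, *satisfy $-\operatorname{Re}\nu\asymp|\nu|^{1/2}$ and $|\Delta'(\nu)|\ge cw(\nu)$.*
3. *The other large zeros, called* parabolic, *satisfy $|\Delta'(\nu)|\ge c|\nu|^{-3}e^{L|\operatorname{Re}\nu|}$. They split into a* thermal *family and a possibly empty* mixed *family, along which*
$$(p,q):=\big(E_{-2}/E_2,\ \eta k^{-2}E_1/E_2\big)$$
*tends to $(1,0)$ and to $(0,-1)$ respectively.*
4. *The thermal eigenvalues are real. They are $\nu_n=k_n^2$ for large $n$, where*
$$k_n=\frac{in\pi}{\beta L}+O(1/n).$$
*Near any compact subset of $\{\operatorname{Re}L>0\}$, for $n$ large, $k_n$ extends holomorphically in $L$ and this estimate is uniform.*

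*Proof.* The upper bound in (1) follows from (2.7).

*Parts (1) and (2).* In the sector $|\arg s|<7\pi/8$ we have $\operatorname{Re}k\asymp|k|$. Since $\alpha\ne\beta$, each of $\Delta_p$ and $h$ has one exponentially dominant term. Therefore $|\Delta_p|\asymp w$ and $\Delta=\Delta_p(1+e^{\phi})$, where $\phi$ is holomorphic and
$$\phi(s)=-Ls-\min\{\alpha,\beta\}Lk+O(\log|k|).$$
This gives the lower bounds in (1). Cauchy's estimate gives $\phi'\to-L$ for $|\arg s|\le3\pi/4$. At a zero, $\operatorname{Re}\phi=0$ and $\Delta'=-\Delta_p\phi'$, which proves (2).

*Part (3).* Let $|\arg s|\ge3\pi/4$. In the unit disc about $k$ we have $|E_0|\ge e^{c|k|^2}$, and so
$$\tilde h:=\frac{2k\Delta}{\beta r_0E_0}=h+O(e^{-c|k|^2}).$$
Since $p$ is bounded,
$$
\frac{\tilde h}{E_2}=1-p+q+O\Big(\frac{1+|q|}{|k|}\Big),\qquad\frac{\partial_k\tilde h}{E_2}=\beta L(1+p+\omega q)+O\Big(\frac{1+|q|}{|k|}\Big).
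$$
Along the zeros, therefore, $q$ is bounded and $1-p+q\to0$. On a subsequence where $\operatorname{Re}k$ is bounded, $q\to0$ and hence $p\to1$. On a subsequence where $\operatorname{Re}k\to\infty$, $p\to0$ and hence $q\to-1$. The corresponding limits of $1+p+\omega q$ are $2$ and $1-\omega\neq0$. Since $|E_2|\ge c$, the bound on $\Delta'$ follows.

*Part (4).* The condition $p\to1$ says that $\zeta=\beta Lk$ approaches $i\pi\mathbb Z$. Let $|\zeta-in\pi|\le1$, with $L$ in a compact subset of $\{\operatorname{Re}L>0\}$. Then $E_{\pm1},E_{\pm2}$ are bounded, $|E_0|\ge e^{cn^2}$, and
$$\tilde h=2e^{\beta^2L/2}\sinh\zeta+O(1/n).$$
Rouché's theorem gives exactly one zero in this disc. It equals $in\pi+O(1/n)$ and depends holomorphically on $L$. For real $L$, uniqueness shows that it is fixed by $k\mapsto-\bar k$. ∎

In particular all large eigenvalues are simple. By Jensen's formula there are $O(r)$ eigenvalues of modulus at most $r$, so
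$$\sum_\nu e^{-c|\nu|^{1/2}}<\infty\qquad\text{for every }c>0.\tag{2.8}$$

**Proposition 2.3.** *The generalized eigenfunctions of $A$ span a dense subspace of $H$ and of $\mathcal D(A)$.*

The proof is given in Appendix A.

### 2.4. Observation estimates

Fix a large $R_0$ such that $\Delta$ has no zero on $|s|=R_0$. Let
$$\Sigma=\{s:\ |s|>R_0,\ \pi/2<|\arg s|<3\pi/4\}.$$
This region contains the hyperbolic eigenvalues.

**Lemma 2.4.** *For $|\nu|>R_0$, the eigenfunction $\Phi_\nu$ can be normalized by $\kappa\theta'(0)=1$. With this normalization, the following hold.*

1. *If $\nu$ is parabolic, then $c|\nu|^{-1}\le\|\Phi_\nu\|\le e^{C|\nu|^{1/2}}$. Also $|\mathcal B\Phi_\nu|\ge c|\nu|^{-1}$, except possibly when $\nu$ is thermal and the control is $\rho(t,0)$ or $u(t,0)$.*
2. *If $\nu$ is hyperbolic and the control is an inflow control, then $\|\Phi_\nu\|\le C|\nu|\,|\mathcal B\Phi_\nu|$.*
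3. *For an outflow control and $U_0\in H$, there is a function $\varphi$, holomorphic near $\overline\Sigma$, such that*
$$-\langle U_0,\Phi_\nu\rangle/\mathcal B\Phi_\nu=\varphi(\nu)+O(|\nu|)$$
*at the hyperbolic eigenvalues. It satisfies $|\varphi(s)|\le Ce^{L|\operatorname{Re}s|}$ on $\overline\Sigma$ and is square integrable on $\overline\Sigma\cap i\mathbb R$.*

*Proof.* By (2.3) and (2.5), an eigenfunction has the form
$$
\Phi(L-y)=\sum_jX_je^{-\mu_jy}v_j,\qquad X_j=r_j(\gamma_2+\gamma_3\vartheta_j)E_j .
$$
The conditions at $x=L$ are equivalent to the first two relations below. The third follows from $Qv_j=0$.
$$
\sum_jX_j=0,\qquad\sum_{j\ne0}(\vartheta_j-\vartheta_0)X_j=0,\qquad F(\Phi)=-s\sum_j\frac{X_j}{\mu_j}v_j.\tag{2.9}
$$

*Part (1).* Read the first relation in (2.9) as an equation for $(\gamma_2,\gamma_3)$. The term $j=0$ dominates both coefficients. So $\gamma_3\ne0$, and with $\gamma_3=1$ we get $\gamma_2=-\vartheta_0+O(e^{-c|k|^2})$. This proves the observation bound for both outflow controls. It also gives
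$$X_j=r_j(\vartheta_j-\vartheta_0)E_j+O(e^{-c|k|^2})\quad(j\ne0),\qquad X_0=-\sum_{j\ne0}X_j .$$
As $\operatorname{Re}\mu_0>0$, we obtain $\|\Phi\|\le e^{C|k|}$. The lower bound on the norm follows from $1=|\kappa\theta'(0)|\le C\|\Phi\|_{\mathcal D(A)}$.

Substitution in (2.9) yields, up to errors $O(e^{-c|k|^2})$,
$$
\begin{aligned}
F_1&=\frac d{2a\alpha^2}\big([1]E_1+[1]E_{-1}-[1]E_2-[1]E_{-2}\big),\\
F_2&=-\frac d{2\alpha k}\big([1]E_1-[1]E_{-1}\big)+\frac d{2\beta k}\big([1]E_2-[1]E_{-2}\big),\\
F_3&=-\frac12\big([1]E_2+[1]E_{-2}\big)-\frac{d^2}{2\alpha^2k^2}\big([1]E_1+[1]E_{-1}\big).
\end{aligned}\tag{2.10}
$$
Thus $F_3=-\frac12E_2(1+p+q/\omega+o(1))$, which is bounded away from zero on both families. On the mixed family $|E_1|\asymp|k^2E_2|$, so the terms in $E_1$ dominate $F_1$ and $F_2$. This proves (1).

*Part (2).* Let $m=1$ if $\alpha>\beta$, and $m=2$ otherwise. Near $\overline\Sigma$, the term $j=m$ dominates both coefficients of the second relation in (2.9). So we may again take $\gamma_3=1$. That relation then defines holomorphic functions
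$$\gamma_2(s)=-\vartheta_m\big(1+O(e^{-c|k|})\big),\qquad X_0(s)=r_0(\gamma_2(s)+\vartheta_0)E_0 .$$
Since $|\vartheta_m|\asymp|k|^{\pm1}$,
$$
|X_0|\asymp|k^{-4}\vartheta_mE_0|\le C|k|^{-3}|E_0|\min\{1,|\gamma_2|\}.\tag{2.11}
$$

At a hyperbolic eigenvalue we have $|X_0|\ge e^{c|k|}$, whereas $X_{-1},X_{-2}=O(e^{-c|k|})$. Solve (2.9) for $X_1$ and $X_2$. Uniformly in $y\in[0,L]$, this gives $\Phi(L-y)=X_0\Psi_\nu(y)+O(1)$, where
$$
\Psi_s(y)=e^{-\mu_0y}v_0-\frac{\vartheta_2-\vartheta_0}{\vartheta_2-\vartheta_1}e^{-\mu_1y}v_1+\frac{\vartheta_1-\vartheta_0}{\vartheta_2-\vartheta_1}e^{-\mu_2y}v_2 .
$$
On $\overline\Sigma$ we have $\Psi_s(y)=(\varrho_0e^{(s+a^2\alpha^2)y},0,0)^\dagger+O(1)$. Hence $\|\Phi\|\le C|k|^2|X_0|$.

On the other hand, $X_1\sim-X_0$ and $X_2\sim X_0\vartheta_1/\vartheta_2$. So (2.9) gives
$$
F_1\sim\varrho_0X_0,\qquad F_2\sim\frac k\alpha X_0,\qquad F_3\sim\frac d\alpha\Big(\frac1\alpha-\frac1\beta\Big)X_0 ,
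$$
and (2) follows.

*Part (3).* Here $\mathcal B\Phi_\nu=B(\nu)$, with $B=\gamma_2$ or $B=1$. Take
$$\varphi(s)=-\frac{X_0(s)}{B(s)}\int_0^LU_0(y)\cdot\Psi_s(y)\,dy .$$
Since $|B|\ge c/|k|$, it has the stated values at the eigenvalues. Let $\rho_0$ be the first component of $U_0$. By (2.11),
$$
|\varphi(s)|\le Ce^{L|\operatorname{Re}s|}\Big(|k|^{-1}\Big|\int_0^L\rho_0(y)e^{(s+a^2\alpha^2)y}dy\Big|+|k|^{-3}\|U_0\|\Big).
$$
This gives the growth bound, and Plancherel's theorem gives square integrability. ∎

Write $\Phi_n$ for the eigenfunction of the thermal eigenvalue $\nu_n$, and define
$$
\tau(L)=\limsup_{n\to\infty}\frac1{|\nu_n|}\log\frac1{|\mathcal B\Phi_n|}.\tag{2.12}
$$
By Lemma 2.4(1), $\tau\ge0$, and $\tau\equiv0$ for the last three controls in (1.2). For the other two controls we introduce a sequence $\xi_n$ and a function $\psi$.

- **Control in density:**
$$\xi_n=(-1)^n\cos(n\pi\omega),\qquad\psi(L)=e^{(\beta^2-\alpha^2)L/2}.$$
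- **Control in the inflow velocity:** with $m_n$ an integer nearest to $n\omega$,
$$\xi_n=n(n\omega-m_n),\qquad\psi(L)=\frac{\alpha\beta}{\pi^2}\big((\sigma_1-\sigma_2)L^2+(1-\omega^{-2})L\big).$$

In both cases $\xi_n$ is independent of $L$. Since $\omega\ne1$, the function $\psi$ is nonconstant and has at most one critical point.

**Lemma 2.5.** *Let $I\subset(0,\infty)$ be a compact interval. For large $n$ there are real functions $g_n$ with*
$$\|g_n-(\xi_n-\psi)\|_{C^1(I)}\le C/n$$
*such that, on $I$, $|\mathcal B\Phi_n|\asymp|g_n(L)|$ in the density case and $|\mathcal B\Phi_n|\asymp n^{-2}|g_n(L)|$ in the velocity case.*

*Proof.* By Lemma 2.2(4), the computation leading to (2.10) is valid at $k=k_n$ uniformly for $L$ in a fixed complex neighbourhood of $I$. The functions $\mathcal B\Phi_n$ are holomorphic there and real on $I$. By Cauchy's estimate, it suffices to bound the errors uniformly in that neighbourhood.

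*Density.* Formula (2.10) gives
$$
F_1=\frac d{a\alpha^2}\big(e^{\alpha^2L/2}\cos(n\pi\omega)-(-1)^ne^{\beta^2L/2}\big)+O(1/n).
$$
Take $g_n=(-1)^na\alpha^2d^{-1}e^{-\alpha^2L/2}F_1$.

*Velocity.* One more order is needed. We have $F_2=\sum_{j\neq0}e_jE_j+O(e^{-cn^2})$, where
$$e_j=-r_j(\vartheta_j-\vartheta_0)\Big(\frac s{\mu_j}-\frac s{\mu_0}\Big),\qquad e_{-j}(k)=e_j(-k).$$
Lemma 2.1 gives
$$\frac s{\mu_j}-\frac s{\mu_0}=\frac{z_j}{\mu_j}+O(k^{-2}),\qquad-\frac{\vartheta_0}{\vartheta_1}=\frac{\alpha(1-\omega^{-2})}k+O(k^{-2}).$$
Together with (2.6), this yields
$$
e_1=-\frac d{2\alpha k}\Big(1+\frac{\alpha(1-\omega^{-2})}k+O(k^{-2})\Big),\qquad e_2=\frac d{2\beta k}\big(1+O(k^{-2})\big).
$$

By (2.6) again, the coefficients of $E_{\pm2}$ in $h$ are $\pm1+O(k^{-2})$. The eigenvalue equation therefore implies
$$E_2-E_{-2}=O(n^{-2}),\qquad\beta L(k+\sigma_2/k)=in\pi+O(n^{-2}).$$
Consequently
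$$
F_2=-\frac d{\alpha k}e^{\alpha^2L/2}\Big[\sinh\Big(\alpha L\big(k+\tfrac{\sigma_1}k\big)+\tfrac{\alpha(1-\omega^{-2})}k\Big)+O(n^{-2})\Big].
$$
Since $1/k=-i\beta L/(n\pi)+O(n^{-3})$, the argument of $\sinh$ equals $i(\pi m_n+x_n)+O(n^{-2})$, where $x_n=\pi(\xi_n-\psi(L))/n$.

We have $|x_n|\le\pi/2+o(1)$, so $S_n=\sin x_n/x_n$ is bounded and bounded away from zero. Thus
$$
F_2=(-1)^{m_n+1}\frac{d\beta L}{\alpha n^2}e^{\alpha^2L/2}S_n\cdot\big(\xi_n-\psi(L)+O(1/n)\big).
$$
Take for $g_n$ the last factor. ∎

## 3. Controllability of the system

### 3.1. Lack of approximate controllability

Let $\mathcal N$ be the set of $L>0$ for which $A$ has an eigenfunction with $\mathcal B\Phi=0$. Then Theorem 1.2(2) follows from (2.4). If $L\notin\mathcal N$, the scalar functional $\mathcal B$ is injective on each eigenspace, so all eigenvalues are geometrically simple.

**Proposition 3.1.** *The set $\mathcal N$ is at most countable.*

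We use the following result.

**Theorem (Ax [2]).** *Let $y_1,\dots,y_r$ be holomorphic in a disc, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

*Proof of Proposition 3.1.*

*Step 1. The five local branches $\mu_j(s)$ are linearly independent over $\mathbb C$.*

A linear relation persists under analytic continuation, and $\mu_0$ is the only root that grows like $s$. Monodromy acts transitively on the roots of an irreducible factor of $P$. So a relation cannot involve any root of the irreducible factor containing $\mu_0$. This settles the case where $P$ is irreducible.

In the variables $(z,\mu)$, $P$ is a monic cubic in $z$. If it is reducible, it has a polynomial root $z(\mu)$ dividing $P|_{z=0}=a^2\kappa\mu^4$. Hence $z=c_*\mu^n$ with $c_*\neq0$. Substitution in (2.2) forces
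$$n=2,\qquad (c_*-\lambda)(c_*-\kappa)=0,\qquad c_*=\frac{a^2\kappa}{a^2+b^2}<\kappa .$$
So $c_*=\lambda$. Since the roots are generically simple, the other factor of $P$ is irreducible, and it contains $\mu_0$. A relation can thus involve only the two roots $(1\pm\sqrt{1+4\lambda s})/(2\lambda)$ of $z=\lambda\mu^2$. These are independent.

*Step 2. Reduction to a curve.*

Let $Z\subset\mathbb C^2$ be the set of $(s,L)$ for which some $U=G(s,\cdot)\gamma$, with $\gamma\ne0$, satisfies $u(L)=\theta(L)=\mathcal BU=0$. It is the common zero set of three entire $2\times2$ minors. One of them is $\Delta(s,L)=L^2/(\lambda\kappa)+O(L^3)$. So $Z$ is a countable union of points and holomorphic discs, and $s$ is constant on none of the discs.

Suppose that $\mathcal N$ is uncountable. Then $Z$ contains the graph of a nonconstant holomorphic function $L(s)$ on a disc. Shrink the disc so that the roots $\mu_j$ are simple and holomorphic. By Lemma 2.1 and analytic continuation, none of the algebraic functions $r_j$, $\vartheta_j$, $\vartheta_i-\vartheta_j$ $(i\ne j)$ vanishes identically.

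Choose a meromorphic kernel vector $\gamma(s)$ with one coordinate equal to $1$. Let $\mathbb K$ be the field of meromorphic functions on the disc that are algebraic over $\mathbb C(s)$.

*Step 3. The field $\mathbb K(E)$ generated by the five $E_j$ has transcendence degree at most $3$ over $\mathbb K$.*

The functions $X_j=r_j(\gamma_2+\gamma_3\vartheta_j)E_j$ satisfy two independent $\mathbb K$-linear equations, namely the first two in (2.9).

For an outflow control, $(\gamma_2,\gamma_3)$ is $(0,1)$ or $(1,0)$. Then $\mathbb K(E)=\mathbb K(X)$, and the claim follows.

For an inflow control, $F_i=0$ is a third linear equation. It is independent of the first two, because $X\mapsto(\rho,u,\theta,u',\theta')(L)$ is a linear isomorphism. So $\mathbb K(X)$ has transcendence degree at most $2$ over $\mathbb K$. If no $\gamma_2+\gamma_3\vartheta_j$ vanishes identically, then $\mathbb K(E)\subset\mathbb K(X,\gamma)$. Otherwise exactly one does, say for $j=j_0$. In that case the entries of $\gamma$ lie in $\mathbb K$, and $\mathbb K(E)\subset\mathbb K(X,E_{j_0})$. The claim follows in both cases.

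*Step 4. Conclusion.*

Put $y_j=\mu_jL$. The field $\mathbb K(L,E)$ contains all the $y_j$ and $e^{y_j}$, and has transcendence degree at most $5$ over $\mathbb C$. By Ax's theorem, $L\sum q_j\mu_j$ is constant for some nonzero $q\in\mathbb Q^5$. Step 1 then shows that $L\in\mathbb K$.

The transcendence degree is therefore at most $4$. By Ax's theorem again, any four of the $y_j$ are rationally dependent modulo constants. Hence there are two linearly independent vectors $q\in\mathbb Q^5$ for which $L\sum q_j\mu_j$ is constant. A nontrivial complex combination of them makes the constant zero, contradicting Step 1. ∎

### 3.2. Lack of null controllability at small time

Let $L\notin\mathcal N$, and suppose that the system is null controllable at time $T$. We show that $T>L$ and $T\ge\tau(L)$.

Take for $U_0$ an eigenfunction, with eigenvalue $\nu_*$, and let $f$ be a null control. Then $f\ne0$. By (2.4) and orthogonality, $\hat f$ vanishes at every eigenvalue other than $\nu_*$. All large zeros of $\Delta$ are simple, so $\Pi\hat f/\Delta$ is entire for some polynomial $\Pi\ne0$. An entire quotient of functions of exponential type is of exponential type [13].

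If $T\le L$, Lemma 2.2(1) shows that this quotient tends to zero on the rays $\arg s=0,\pm3\pi/4$. These rays bound sectors of opening less than $\pi$. By the Phragmén–Lindelöf and Liouville theorems the quotient vanishes identically, a contradiction. This proves Theorem 1.2(1).

Next, let $U_0\in H$ be arbitrary and let $f$ be a null control for it. By (2.4),
$$|\langle U_0,\Phi_n\rangle|\le\|f\|_{L^1}e^{T|\nu_n|}|\mathcal B\Phi_n|\qquad\text{for all large }n.$$
The uniform boundedness principle gives $\|\Phi_n\|\le Ce^{T|\nu_n|}|\mathcal B\Phi_n|$. Since $\|\Phi_n\|\ge c/|\nu_n|$, we obtain $T\ge\tau(L)$.

### 3.3. Null controllability at large time

Let $L\notin\mathcal N$, $T>\max\{L,\tau(L)\}$ and $U_0\in H$. By Proposition 2.3, $U(T)=0$ if and only if $U(T)$ annihilates all generalized eigenfunctions. For $|\nu|>R_0$, this means
$$
\hat f(\nu)=y_\nu:=-\langle U_0,\Phi_\nu\rangle/\mathcal B\Phi_\nu.\tag{3.1}
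$$
Each of the finitely many other eigenvalues has a single Jordan chain $\Phi^0,\Phi^1,\dots$, with $(A-\nu)\Phi^l=\Phi^{l-1}$. The corresponding equations are
$$
\sum_{i=0}^l\frac{\hat f^{(i)}(\nu)}{i!}\mathcal B\Phi^{l-i}=-\langle U_0,\Phi^l\rangle.\tag{3.2}
$$
As $\mathcal B\Phi^0\ne0$, they prescribe finitely many derivatives of $\hat f$ at $\nu$.

Let $\mathcal P_T=\{\hat f:f\in L^2(0,T)\}$. By the Paley–Wiener theorem, this is the space of entire functions that are $O(e^{T(\operatorname{Re}s)_-})$ and square integrable on $\operatorname{Re}s=1$. We give it the $L^2$ norm on that line, which is equivalent to $\|f\|_{L^2(0,T)}$.

*Step 1. A biorthogonal family.*

Choose $\epsilon>0$ with $T>\max\{L,\tau\}+3\epsilon$ and $\epsilon R_0<\pi/2$. Put $\delta=T-L-\epsilon>0$. Let $\chi\ge0$ be a Gevrey function of order $3/2$, supported in $[0,\epsilon]$, with integral $1$. Then $\hat\chi$ does not vanish on $|s|\le R_0$, and
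$$|\hat\chi(s)|\le Ce^{\epsilon(\operatorname{Re}s)_--c|s|^{2/3}}.$$
Define
$$N(s,\zeta)=\Delta(s)\,\hat\chi(s-\zeta)\,e^{-\delta(s-\zeta)}.$$
From $\operatorname{Re}\sqrt s=\sqrt{(|s|+\operatorname{Re}s)/2}$ we get $w(s)\le Cw(\zeta)e^{C|s-\zeta|^{1/2}}$. So, for $\operatorname{Re}\zeta\le0$, Lemma 2.2(1) gives
$$
|N(s,\zeta)|\le Cw(\zeta)e^{\delta\operatorname{Re}\zeta}\,e^{T(\operatorname{Re}s)_--c|s-\zeta|^{2/3}}.\tag{3.3}
$$

For $|\nu|>R_0$, the function
$$\Theta_\nu(s)=\frac{N(s,\nu)}{\Delta'(\nu)(s-\nu)}$$
belongs to $\mathcal P_T$. It equals $1$ at $\nu$ and vanishes at every other eigenvalue. By (3.3) and Lemma 2.2,
$$
\|\Theta_\nu\|\le\begin{cases}Ce^{-c|\nu|^{1/2}},&\nu\text{ hyperbolic},\\ Ce^{-(T-2\epsilon)|\operatorname{Re}\nu|},&\nu\text{ parabolic}.\end{cases}\tag{3.4}
$$

*Step 2. Inflow controls.*

By Lemma 2.4 and (2.12), $|y_\nu|\le Ce^{(\tau+\epsilon)|\operatorname{Re}\nu|}$ at the parabolic eigenvalues. This holds for all five controls. For an inflow control we also have $|y_\nu|\le C|\nu|$ at the hyperbolic eigenvalues. By (2.8) and (3.4), the series $\sum y_\nu\Theta_\nu$ converges in $\mathcal P_T$ and solves (3.1).

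*Step 3. Outflow controls.*

Here we replace part of the series by a contour integral. Take $\varphi$ from Lemma 2.4(3), orient $\partial\Sigma$ positively, and set
$$
Y(s)=\mathbf 1_\Sigma(s)\varphi(s)+\frac1{2\pi i}\int_{\partial\Sigma}\frac{\varphi(\zeta)N(s,\zeta)}{\Delta(\zeta)(s-\zeta)}\,d\zeta,\qquad s\notin\partial\Sigma .
$$
Consider the function
$$\Omega(\zeta)=|\varphi(\zeta)|\,w(\zeta)\,e^{\delta\operatorname{Re}\zeta}/|\Delta(\zeta)|$$
on $\partial\Sigma$. By Lemma 2.2(1), it is at most $C|\varphi|$ on the vertical half-lines and decays exponentially on the oblique ones. So it is bounded and square integrable. By (3.3), the integral term in $Y$ is bounded by
$$
Ce^{T(\operatorname{Re}s)_-}\int_{\partial\Sigma}\Omega(\zeta)\frac{e^{-c|s-\zeta|^{2/3}}}{|s-\zeta|}\,|d\zeta|.\tag{3.5}
$$

The integrand has residue $-\varphi(s)$ at $\zeta=s$. Deforming the contour locally therefore shows that $Y$ extends to an entire function. Averaging (3.5) over unit discs gives $|Y(s)|\le Ce^{T(\operatorname{Re}s)_-}$. On $\operatorname{Re}s=1$ we have $|s-\zeta|\ge1$, and Schur's test shows that $Y$ is square integrable there. Hence $Y\in\mathcal P_T$.

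The integral term contains the factor $\Delta(s)$. So $Y(\nu)=\varphi(\nu)$ at the hyperbolic eigenvalues, and $Y(\nu)=0$ at all the others. As in Step 2,
$$Y+\sum_{|\nu|>R_0}(y_\nu-Y(\nu))\Theta_\nu$$
converges in $\mathcal P_T$ and solves (3.1).

*Step 4. Low frequencies.*

Let $\Pi$ be the monic polynomial whose zeros, with multiplicity, are those of $\Delta$ in $|s|<R_0$. For any polynomial $\Pi_1$, the function $\Pi_1\hat\chi\Delta/\Pi$ belongs to $\mathcal P_T$ and vanishes at all eigenvalues with $|\nu|>R_0$. The factor $\hat\chi\Delta/\Pi$ has no zero in $|s|<R_0$. By Hermite interpolation, we can add such a function so that (3.2) holds as well.

The system is therefore null controllable at time $T$. With Section 3.2, this gives the formula for $T_0(L)$.

*Step 5. Approximate controllability.*

Now assume only that $L\notin\mathcal N$ and $T>L$. Let $\mathcal E$ be the span of the generalized eigenfunctions. If $U_0\in\mathcal E$, only finitely many $y_\nu$ are nonzero. Steps 1 and 4, with $\epsilon$ small, then provide a null control. By linearity, every element of $e^{TA}\mathcal E=\mathcal E$ is reachable from zero. Proposition 2.3 completes the proof of Theorem 1.2(3). ∎

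### 3.4. Lack of null controllability at large time

It remains to study $\tau$ for the controls $\rho(t,0)$ and $u(t,0)$. Let $\Lambda\subset\mathbb R$ be the set of finite subsequential limits of $(\xi_n)$.

**Proposition 3.2.** *For either of these controls, the following hold.*

1. *The set $\{L:\tau(L)>0\}$ has Hausdorff dimension zero and is contained in $\psi^{-1}(\Lambda)$.*
2. *If $\psi((0,\infty))\subset\Lambda$, the control is resonant.*

*Proof.* If $\psi(L)\notin\Lambda$, then $|g_n(L)|\ge c$ for large $n$, and $\tau(L)=0$ by Lemma 2.5. For the other assertions it suffices to work in the interior of an arbitrary compact interval $I$ on which $\psi'\neq0$.

For $n\ge n_0$ we have $c\le|g_n'|\le C$ on $I$. Let $S$ be the set of $n\ge n_0$ for which $g_n$ has a zero $L_n\in I$. This zero is unique and belongs to $\mathcal N$. For $n\in S$ we have $|g_n(L)|\asymp|L-L_n|$. For the other $n\geq n_0$ we have $|g_n(L)|\ge c\operatorname{dist}(L,\partial I)$. So, in the interior of $I$,
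$$
\tau(L)=\limsup_{n\in S,\ n\to\infty}\ \frac{\beta^2L^2}{\pi^2n^2}\log\frac1{|L-L_n|},\tag{3.6}
$$
with value $0$ if $S$ is finite.

*Part (1).* If $\tau(L)>0$, then $|L-L_n|<e^{-n}$ for infinitely many $n$. The set of such $L$ has Hausdorff dimension zero.

*Part (2), properties (a) and (b).* Let $L'$ be interior to $I$. Along a subsequence, $g_n$ converges uniformly to $\psi(L')-\psi$, which changes sign at $L'$. So every open subinterval of $I$ contains $L_n$ for infinitely many $n$. This proves (a).

It also shows that
$$\bigcap_N\ \bigcup_{n\in S,\,n\ge N}\{L:|L-L_n|<e^{-n^3}\}$$
is residual in $I$. On this set $\tau=\infty$. Removing the countable set $\mathcal N$ and applying Theorem 1.2(3) gives (b).

*Part (2), property (c).* Fix $K\in(1,\infty)$. For $n\in S$ put
$$\ell_n=\exp\Big(-\frac{K\pi^2n^2}{\beta^2L_n}\Big),\qquad J_n=[L_n-4\ell_n,L_n+4\ell_n].$$
After increasing $n_0$, we have
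$$
n<n'\ \text{ and }\ J_n\cap J_{n'}\ne\emptyset\quad\Longrightarrow\quad |J_{n'}|<\ell_n.\tag{3.7}
$$
Indeed, in this situation $|L_n-L_{n'}|\le8e^{-cn^2}$, and so $n'^2/L_{n'}-n^2/L_n\ge cn$.

Fix $n_1\in S$ with $J_{n_1}$ in the interior of $I$, and take any sequence of signs $\varepsilon_j=\pm1$. Given $n_j$, let $n_{j+1}$ be the *least* $n\in S$ with $n>n_j$ such that $J_n$ meets
$$I_j:=L_{n_j}+\varepsilon_j[2\ell_{n_j},3\ell_{n_j}].$$
It exists by the density just proved. By (3.7),
$$J_{n_{j+1}}\subset L_{n_j}+\varepsilon_j[\ell_{n_j},4\ell_{n_j}]\subset J_{n_j}.$$
These nested intervals determine a point $L$ with $\ell_{n_j}\le|L-L_{n_j}|\le4\ell_{n_j}$ for every $j$. Different sign sequences give different points.

Suppose that $|L-L_n|<\ell_n$ for some $n\in S$ with $n_j<n<n_{j+1}$. Then (3.7) gives $J_{n_{j+1}}\subset J_n$. So $J_n$ meets $I_j$, contrary to the choice of $n_{j+1}$.

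Thus $|L-L_n|\ge\ell_n$ for all $n\in S$ with $n\ge n_1$, while $|L-L_n|\le4\ell_n$ infinitely often. Only subsequences with $L_n\to L$ can contribute a positive value to (3.6). Hence $\tau(L)=KL$. We have constructed uncountably many such $L$, and at most countably many lie in $\mathcal N$. Theorem 1.2(3) gives (c). ∎

Part (1) completes the proof of Theorem 1.2.

**Proof of Theorem 1.4.** Here $\xi_n=\cos(n\pi(\omega+1))$.

- If $\omega<1$, then $\psi>1$ on $(0,\infty)$ and $\Lambda\subset[-1,1]$, so $\tau\equiv0$.
- If $\omega\in\mathbb Q$, then $\Lambda$ is finite and $\psi$ is injective, so $\tau(L)>0$ for at most finitely many $L$.
- If $\omega>1$ is irrational, then $\psi((0,\infty))=(0,1)\subset[-1,1]=\Lambda$.

In the first two cases the control is regular by Theorem 1.2. In the third it is resonant by Proposition 3.2. ∎

**Proof of Theorem 1.5.** *Part (1).* Let $p_j/q_j$ be the convergents of $\omega=[a_0;a_1,\dots]$. The number $t_j=q_j(q_j\omega-p_j)$ has sign $(-1)^j$, and $|t_j|<1/a_{j+1}$.

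Let $x\ne0$. By assumption there is a subsequence along which $t_j\to0$ with the sign of $x$. Put $l_j=\lfloor\sqrt{x/t_j}\rfloor$ and $n=l_jq_j$. Then
$$n(n\omega-l_jp_j)=l_j^2t_j\to x .$$
For large $j$ this forces $m_n=l_jp_j$, so $x\in\Lambda$. Since $\Lambda$ is closed, $\Lambda=\mathbb R$, and Proposition 3.2 applies.

The assumption holds for almost every $\omega$ because the square of the Gauss map is ergodic. It holds for $\omega=e$ because then $a_{3j-1}=2j$.

*Part (2).* If $\omega^2=p/q$ with $p,q\in\mathbb N$, then
$$\xi_n=\frac{n\,(pn^2-qm_n^2)}{q(n\omega+m_n)} .$$
Hence $\Lambda\subset(2q\omega)^{-1}\mathbb Z$. As $\psi$ is a nonconstant polynomial, $\psi^{-1}(\Lambda)$ is at most countable. The control is regular by Proposition 3.2 and Theorem 1.2. ∎

## 4. Further comments and conclusions

### 4.1. Regularity of the initial states

Under periodic conditions, controls in velocity or temperature require an initial density in $H^1$ [12]. No such loss occurs in Theorem 1.2. The hyperbolic eigenvalues of the Dirichlet operator satisfy $-\operatorname{Re}\nu\asymp|\nu|^{1/2}$, and this decay absorbs polynomial factors.

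On the other hand, finite smoothness does not remove the obstruction measured by $\tau$. Apply the last argument of Section 3.2 to $U_0=(1-A)^{-N}W$ with $W\in H$. It shows that, for $T<\tau(L)/\bar u$, null controllability fails for data in $\mathcal D(A^N)$, whatever $N$ is.

### 4.2. Open questions

- The case $\lambda_0=\kappa_0$ is not covered, since Lemma 2.1 degenerates there.
- When $L/\bar u<T_0(L)<\infty$, we do not decide null controllability at $T=T_0(L)$.
- For a regular control, we do not know whether $\mathcal N$ is empty.
- Theorem 1.5 does not classify all values of $\omega$.

## Appendix A. Completeness of the generalized eigenfunctions

*Proof of Proposition 2.3.*

*Step 1. A resolvent bound.* Solve for $\gamma$ in (2.3). The $(i,l)$ entry of the integral kernel of $(s-A)^{-1}$ is then
$$
-\frac1{\Delta(s)}\det\begin{pmatrix}\mathbf 1_{y<x}\,G_{il}(x-y)&G_{i2}(x)&G_{i3}(x)\\G_{2l}(L-y)&G_{22}(L)&G_{23}(L)\\G_{3l}(L-y)&G_{32}(L)&G_{33}(L)\end{pmatrix},
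$$
where we omit the argument $s$ of $G$.

Let $\arg s=\pm3\pi/4$ with $|s|$ large. By (2.5), the matrix is the sum of the rank-one matrix
$$
r_0\big(e^{\mu_0x}(v_0)_i,\ E_0,\ E_0\vartheta_0\big)^\dagger\big(e^{-\mu_0y}(v_0)_l,\ 1,\ \vartheta_0\big)
$$
and a matrix with entries $O(e^{C|k|})$. This remains true for $y>x$, because $e^{\mu_0(x-y)}$ is then bounded.

A determinant is affine along a rank-one perturbation, so this one is $O(e^{L|\operatorname{Re}s|+C|k|})$. Lemma 2.2(1) now gives
$$\|(s-A)^{-1}\|\le e^{C|s|^{1/2}}\qquad\text{for }\arg s=\pm3\pi/4,\ |s|\text{ large}.$$

*Step 2. Density.* Suppose that $W\in H$ satisfies $\langle W,\Phi\rangle=0$ for every generalized eigenfunction $\Phi$. For $V\in H$, consider
$$\mathcal F(s)=\langle W,(s-A)^{-1}V\rangle .$$
The principal parts of the resolvent take values in the generalized eigenspaces, so $\mathcal F$ is entire. It is a quotient of functions of exponential type, and hence is of exponential type.

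By Step 1 and dissipativity, the indicator function of $\mathcal F$ is nonpositive on the rays $\arg s=0,\pm3\pi/4$. So $\mathcal F$ has zero exponential type. It is bounded on the line $\operatorname{Re}s=1$, and is therefore constant [13]. Letting $s\to+\infty$ shows that $\mathcal F=0$. Thus $W$ annihilates $\mathcal D(A)$, and $W=0$.

Finally, $(1-A)^{-1}$ is an isomorphism from $H$ onto $\mathcal D(A)$ that preserves the span of the generalized eigenfunctions. This span is therefore dense in $\mathcal D(A)$ as well. ∎
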